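# Partial Backorder Inventory System with Hidden Backlog: Square-Root Regret against the Best Bounded-Stock Policy, Uniformly in Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic-review inventory system with lead time $\tau$ in which unserved customers wait with geometric patience and the manager sees only her sales. Neither the demand distribution nor the patience parameter $p$ is known. Demand is integer-valued, at most $\Lambda$, and has variance at least $1/\Lambda$. For any $M\ge4(\tau+1)\Lambda$, we give an algorithm with $N$-period regret $\tilde O(\sqrt N)$ against the best history-dependent, sales-based policy that knows the model and keeps at most $M$ units on hand and on order. The bound is polynomial in $\Lambda$, $\tau$ and $M$, and it is uniform over $p\in[0,1]$. Given a bound $p\le\bar p<1$, the limit $M$ can be removed at the price of a factor polynomial in $1/(1-\bar p)$. For every $p<1$ the rate is optimal up to logarithmic factors. The earlier guarantee for this system was $O(N^{1/2+\delta})$ against a two-parameter family of policies, with constants exponential in the lead time.

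## 1. Introduction

A customer who finds an empty shelf may come back later or may give up. The store usually sees neither her arrival nor her decision. Its sales record then shows how many units were sold, but not how many customers are still waiting for the next delivery.

Lim, Wei and Zhang (2024) model this situation by letting each unserved customer stay for another period with probability $p$. The values $p=0$ and $p=1$ give lost sales and full backlogging. When the backlog is hidden, they call the model the **POP**-system. They propose the $(s,q)$-policies, which order up to $s$ and add $q$ units after a stockout, and they learn the best of these with regret $O(N^{1/2+\delta})$. Their analysis needs $p<1$. Its constants grow at least exponentially in the lead time, and its confidence widths depend on the unknown parameters.

The best $(s,q)$-policy can be far from optimal. It may earn nothing where another sales-based policy earns a profit linear in $N$ (Remark 1). This leaves three questions:

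(i) Can sales data teach the manager the optimal history-dependent policy?

(ii) Can she learn it at the rate $\sqrt N$, with polynomial constants?

(iii) Does learning become harder as $p\to1$, when the backlog can stay hidden for arbitrarily long?

### 1.1. Main Results and Our Approach

We assume that demand is at most $\Lambda$ with variance at least $1/\Lambda$, and that the system starts with stock on hand. Let $r$ be the price and $h$ the holding cost, and fix $M\ge4(\tau+1)\Lambda$. Our benchmark is the best sales-based policy that knows the model and never has more than $M$ units on hand and on order. Theorem 2 shows that one algorithm has regret at most
$$r\,(M+h/r+\ln N)^{c}\sqrt N$$
for every such demand distribution and every $p\in[0,1]$, where $c$ is an absolute constant.

Theorem 3 removes the stock limit when $p\le\bar p<1$, at a cost polynomial in $1/(1-\bar p)$. Theorem 4 gives a lower bound of order $\sqrt N/\ln^2N$ for every $p<1$ and every lead time. These are statistical results: we do not optimize $c$, and we make no claim about running time.

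The proof divides time into cycles, each of which ends when stock is left over. A warm start with regret $\tilde O(\sqrt N)$ locates the model to accuracy $\tilde O(N^{-1/4})$. We then show that the expected loss of a cycle is close enough to linear in the unknown parameters for a linear-bandit argument to apply.

The difficulty is that cycles can be long, and the mixing time $1/(1-p)$ is unbounded. We use optimality in place of mixing.

- When $p$ is not close to one, the profit of an optimally run cycle, net of the optimal profit rate, stays bounded however long the cycle lasts.
- When $p$ is close to one, this can fail. We show instead that an optimal plan ends the stockout within about $(1-p)^{-2/3}$ periods and loses few customers meanwhile. The rest of the fluctuation in profit is a centered sum of demands, which Wald's identities control.

### 1.2. Brief Literature Review

**Online Inventory Control:** For lost sales with a lead time, Huh et al. (2009) obtain regret of order $N^{2/3}$ against the best base-stock policy. Zhang et al. (2020) and Agrawal and Jia (2022) reach $\tilde O(\sqrt N)$, and Lyu et al. (2024) cover capped base-stock policies. Recent work treats nonstationary demand (Amiri et al. 2026) and episodic control under censoring (Han et al. 2026). In these models the manager knows the physical state of the system. To our knowledge, Lim, Wei and Zhang (2024) give the only earlier regret bound with a hidden backlog.

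**Partially Observed Markov Decision Processes:** For average reward, Xiong et al. (2022) obtain $\tilde O(N^{2/3})$ regret and Russo et al. (2025) obtain $\tilde O(\sqrt N)$. Both need finitely many hidden states, mixing, and a full-rank observation matrix. Zhang et al. (2026) recover parameters under ergodicity and multi-step rank conditions. Our hidden state is unbounded, all large backlogs produce the same sales, and no mixing rate holds uniformly in $p$. Our selection rule is the optimistic maximum likelihood rule of Liu et al. (2022), applied to the long-run profit rate as in Jaksch et al. (2010).

**Parametric Bandits:** The idea of exploring for $\sqrt N$ rounds and then linearizing is taken from Liu and Wang (2023). They assume bounded second derivatives of the reward, which we do not have. The determinant argument follows Abbasi-Yadkori et al. (2011). We also use versions of Le Cam's likelihood expansion (van der Vaart 1998, Chapter 7) and of the bracketing bound for likelihood ratios (van de Geer 2000). Both are proved below.

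### 1.3. Paper Structure and Notations

**Paper Structure:** Section 2 sets up the model. Section 3 treats a known model, and Section 4 treats learning. Section 5 gives the lower bound, and Section 6 concludes. Theorems are proved in the text and propositions in the Appendix.

**Notation:** We write $a_{[i,k]}=\sum_{j=i}^ka_j$ and $\operatorname{hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Profits are scaled so that $r=1$. Put
$$\kappa=M+h+\ln N,\qquad H=\lceil\sqrt N\rceil,\qquad F=\lceil\kappa^{c_0}\rceil .$$
The absolute constant $c_0$ is taken large enough for Propositions 2, 6 and 8.

The letter $K$ denotes an absolute power of $\kappa$ that may change from line to line, and $a\lesssim b$ means $a\le Kb$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-20}$. Our tail bounds allow any fixed exponent in place of 20, so we may intersect polynomially many such events.

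In Sections 2–4 and the Appendix we assume $N\ge\kappa^{c_1}$, where the absolute constant $c_1$ is chosen last. This loses nothing in the regret bounds. Our algorithm never holds more than $K$ units, so for smaller $N$ its regret is $\lesssim N\lesssim\sqrt N$.

## 2. Modeling Framework and Preliminaries

### 2.1. Modeling Framework

Period $t$ begins with $I_t$ units on hand and $B_{t-1}$ waiting customers. The manager orders an integer quantity $Q_t\ge0$, the order $Q_{t-\tau}$ arrives, and then $D_t$ new customers arrive. Total demand, sales, unmet demand and leftover stock are
$$Z_t=B_{t-1}+D_t,\quad S_t=Z_t\wedge(I_t+Q_{t-\tau}),\quad U_t=Z_t-S_t,\quad I_{t+1}=I_t+Q_{t-\tau}-S_t .$$
Of the unmet demand, $B_t\sim\mathrm{Bin}(U_t,p)$ customers stay and $L_t=U_t-B_t$ leave. The profit of the period is $S_t-hI_{t+1}$. Equivalently, customers are served in order of arrival, and each has an independent patience that lasts at least $i$ further periods with probability $p^i$.

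Demands are i.i.d. with law $f$. A *model* is a vector $\theta=(f,p)\in\mathbb R^{\Lambda+2}$ in
$$\Theta=\{(f,p):\ f\text{ is a law on }\{0,\dots,\Lambda\}\text{ with variance at least }1/\Lambda,\ \ p\in[0,1]\}.$$
We write $d$ and $\sigma^2$ for the mean and variance of demand, $\varepsilon=1-p$, and $\alpha=\mathbb P(D_1\ge1)$. Note that $d\ge\alpha\ge\mathbb ED_1^2/\Lambda^2\ge\Lambda^{-3}$. Primes and hats mark the same quantities for other models.

A policy chooses $Q_t$ from past orders and sales. Its *total stock* is the stock on hand and on order. To *order up to* a level is to raise the total stock to that level if it is lower. Fix an integer $M\ge4(\tau+1)\Lambda$, and let
$$\mathcal X=\{(I_t,Q_{t-\tau},\dots,Q_{t-1}):\ I_t\ge1,\ I_t+Q_{[t-\tau,t-1]}\le M\}.$$
In these states the manager knows that nobody is waiting. The system starts in $\mathcal X$.

Let $V_N^M(\theta)$ be the largest expected $N$-period profit of a policy whose total stock never exceeds $M$. Let $V_N^\infty(\theta)$ be the supremum over all policies. The regrets $\mathsf{Rg}^M(N)$ and $\mathsf{Rg}^\infty(N)$ are these values minus the expected profit of the algorithm. The limit $M$ restricts only the benchmark. The physical system has no capacity, and our algorithm sometimes holds more than $M$ units.

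### 2.2. Cycles and Plans

A *cycle* starts in $\mathcal X$ and ends with the first period that has leftover stock. We number its periods from 1 and put $U_0=0$. Until the cycle ends, everything available is sold, so a deterministic policy follows a fixed sequence of orders.

A *plan* records this sequence. It consists of nonnegative integers $y=(y_1,y_2,\dots)$ with $y_1\ge1$ and $y_{[t,t+\tau]}\le M$ for all $t$. Here $y_t$ is the stock available in period $t$ if the cycle lasts that long. The plan is available at $(I,q_1,\dots,q_\tau)$ if $y_1=I+q_1$ and $y_t=q_t$ for $2\le t\le\tau$. For $\tau=0$ the condition is $y_1\ge I$. Every plan is available at some state.

The length of the cycle is $T=\min\{t:Z_t<y_t\}$. The next state is $x^+=(y_T-Z_T,y_{T+1},\dots,y_{T+\tau})\in\mathcal X$. The *sales record* of the cycle is $(T,Z_T)$, and its profit is denoted by $R$. Put $G(n)=\mathbb P(T>n)$.

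Let $y^{(n)}$ be the plan that follows $y$ for $n$ periods and then orders up to $M$ in every period. We say that it *flushes after $n$*. Let $\mathcal P_n$ be the set of plans with $y=y^{(n)}$, and let $\mathcal P_n(x)$ consist of those available at $x$. During a flush, any $\tau+1$ consecutive periods supply $M\ge2(\tau+1)\Lambda$ units. Hence under $y^{(n)}$, on $\{T>n\}$,
$$T-n\le U_n/\Lambda+\tau+1,\qquad U_{[n+1,T]}\lesssim(1+U_n)^2. \tag{1}$$
In particular $T\le2n+\tau+1$. So $T\le3H$ on $\mathcal P_H$, and $T\le3N$ on $\mathcal P_N$.

### 2.3. Some Sample-path Properties

Define $\xi_t=(D_t-d)+(B_{t-1}-pU_{t-1})$, so that
$$Z_t=pU_{t-1}+d+\xi_t. \tag{2}$$
The $\xi_t$ are martingale differences when $B_{t-1}$ is revealed together with $D_t$.

**Proposition 1.** *Consider any policy over $3N$ periods, starting without backlog.*

*(a) W.h.p., $\varepsilon Z_t\lesssim1$ and $L_{[1,t]}\lesssim1+\varepsilon U_{[1,t]}$ for all $t$.*

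*(b) Let $c_t\in[-1,1]$ be predictable, with $\sum c_t^2\le W$ for a constant $W$. Then w.h.p. $|\sum c_t\xi_t|\lesssim1+\sqrt W$.*

The manager can also reach any state of $\mathcal X$ quickly, without knowing the model.

**Proposition 2.** *For $x,\tilde x\in\mathcal X$ there is a randomized ordering rule, not depending on $\theta$, that moves the system from $x$ to $\tilde x$ with total stock at most $K$. Its duration is at most $K$ w.h.p., and at any moment its expected remaining duration is at most $K$. The expected sum of $\Lambda-\text{profit}$ over its periods is at most $F$.*

We call this rule a *transfer*.

## 3. POP-System with Known Demand and Patience

### 3.1. An Optimality Equation over Cycles

Consider a planner who uses plans in $\mathcal P_H$ and who may jump to any state before a cycle for the fee $F$.

**Proposition 3.** *For each $\theta$ there are $\rho\in[-K,d]$ and $v:\mathcal X\to[0,F]$ such that*
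$$v(x)=\max_{\tilde x\in\mathcal X,\ y\in\mathcal P_H(\tilde x)}\big\{\Phi(y)-F\,\mathbb I_{\{\tilde x\ne x\}}\big\},\qquad\text{where }\ \Phi(y)=\mathbb E\big[R-\rho T+v(x^+)\big]. \tag{3}$$

We fix one solution for each model and write $\rho(\theta)$ for its profit rate. Put
$$g=d-\rho\ge0,\qquad \ell=\min\{H,\lceil\varepsilon^{-2/3}\rceil\},$$
with $\ell=H$ if $\varepsilon=0$. The next result shows that stockouts longer than $H$ periods offer little advantage.

**Proposition 4.** *We have $g\lesssim1/\ell$. Moreover, $\Phi(y)\le v(x)+K\,\mathbb ET/H$ for all $x\in\mathcal X$ and $y\in\mathcal P_N(x)$.*

**Theorem 1.** *For every $\theta\in\Theta$, $\ V_N^M(\theta)\le N\rho(\theta)+K\sqrt N$.*

*Proof:* Take a deterministic optimal policy. After period $N$, let it order up to $M$ until its current cycle ends, in a period $N'\le3N$. Given the history at its start, each cycle follows a plan in $\mathcal P_N$. Summing Proposition 4 over the cycles gives
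$$\mathbb E\sum_{t\le N'}(\text{profit}_t-\rho)\le F+3KN/H .$$
After period $N$, deliveries average at least $\Lambda\ge\rho$ per period, and all are sold except in period $N'$. So these periods contribute at least $-K$ to the sum. $\square$

### 3.2. The Shortfall of an Optimal Cycle

Let $(\tilde x,y)$ attain the maximum in (3) at $x$, and let $n^*=\min\{n:G(n)<N^{-3}\}$. The *decision of $\theta$ at $x$* is the pair $(\tilde x,y^{(n^*)})$. Thus we flush as soon as a stockout has lasted implausibly long. The *shortfall* of this decision is
$$X=\rho T-R+F\,\mathbb I_{\{\tilde x\ne x\}}+v(x)-v(x^+).$$
It is a function of the sales record. The plans $y$ and $y^{(n^*)}$ differ in outcome only on $\{T>n^*\}$, so
$$|X|\lesssim T,\qquad|\mathbb E_\theta X|\lesssim N^{-2}. \tag{4}$$

The following structural result replaces mixing in our analysis. It controls $X$ even when the decision of $\theta$ is carried out under another model $\theta'$.

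**Proposition 5.** *There is a threshold $\varepsilon_0=1/K\le1/2$ with the following properties.*

*(a) If $\varepsilon,\varepsilon'\ge\varepsilon_0/2$, then $|X|\lesssim1$ w.h.p. under $\theta'$.*

*(b) If $\varepsilon\le\varepsilon_0$, then $T\lesssim\ell$ on every sample path. If also $|d'-d|\lesssim H^{-1/2}$ and $\varepsilon'\lesssim\varepsilon+H^{-2}$, then $|X+D_{[1,T]}-dT|\lesssim1$ w.h.p. under $\theta'$.*

## 4. POP-System with Unknown Demand and Patience

In this section $\theta$ is the true model. The *deficit* of a period is $\rho(\theta)$ minus its profit.

### 4.1. Warm Start

The warm start keeps a set of candidate models, initially $\Theta$. A test that would remove all candidates is ignored. Each experiment below begins with a transfer to a suitable state.

**(W1)** Run the plan $(\Lambda+1,0,0,\dots)$ for $H$ cycles, and then the plan $(1,0,3\Lambda,0,\dots)$ for $H$ cycles. Keep a candidate if, for both plans, its law of the sales record is within Hellinger distance $F/\sqrt H$ of the empirical law.

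**(W2)** For $m=F,2F,4F,\dots$, let $\bar\varepsilon$ be the supremum of $\varepsilon'$ over the candidates. Stop unless
$$\bar\varepsilon m\le1,\qquad\bar\varepsilon m^2\le H,\qquad m\le H^{3/2}. \tag{5}$$
If (5) holds, repeat the following experiment $\lceil H/m\rceil$ times. From the state $(1,0,\dots,0)$, order nothing for $m$ periods, and then order up to $M$ until a period $T>m$ ends with leftover stock. Keep the candidates with $|\Psi(\theta')|\le F\sqrt{H+m}$, where
$$\Psi(\theta')=\sum_{\text{repetitions}}\ \sum_{t=1}^T(p')^{-t}(d'-S_t).$$

The deliberate stockouts in (W2) measure small abandonment rates. Let $\Theta_0$ be the final candidate set.

**Proposition 6.** *The expected total deficit of the warm start is at most $KH$. W.h.p. it lasts at most $KH^{3/2}$ periods, $\theta\in\Theta_0$, and every $\theta'\in\Theta_0$ satisfies:*

*(a) $\operatorname{hel}(f,f')+|p-p'|\lesssim H^{-1/2}$;*

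*(b) if $p,p'\le1/2$, then $\operatorname{hel}(\mathrm{Ber}(p)*f,\ \mathrm{Ber}(p')*f)\lesssim H^{-1/2}$;*

*(c) $(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\lesssim\varepsilon/H+H^{-2}$.*

### 4.2. Linearization of a Cycle

Fix $\hat\theta\in\Theta_0$ and a state, and consider the decision of $\hat\theta$ at that state, with shortfall $X$. Put $\mu(\theta')=\mathbb E_{\theta'}X$ and $\bar T=\mathbb E_\theta T$. Let $\Delta(\theta')$ be the Hellinger distance between the laws of the sales record under $\theta$ and $\theta'$.

**Proposition 7.** *On the event of Proposition 6 there is a vector $w\in\mathbb R^{\Lambda+2}$ with $\|w\|\lesssim H^2$ such that*
$$|\mu(\theta)|\le|\langle\hat\theta-\theta,w\rangle|+K\bar T/H, \tag{6}$$
$$|\langle\theta'-\theta,w\rangle|\lesssim\sqrt{\bar T}\,\Delta(\theta')+\bar T/H\qquad\text{for all }\theta'\in\Theta_0. \tag{7}$$

By (6), the loss of a cycle is governed by the parameter error in one direction. By (7), the sales record of the same cycle measures that direction. The vector $w$ appears only in the analysis.

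### 4.3. Algorithm and Regret Analysis

**Algorithm 1.** The inputs are $r,h,\tau,\Lambda,M,N$. Run the warm start, and then repeat the following *batch*.

1. Let $\mathcal L(\theta')$ be the log-likelihood of the sales records of the cycles in earlier batches. Data from transfers are not used. Put $\mathcal C=\{\theta'\in\Theta_0:\mathcal L(\theta')\ge\sup_{\Theta_0}\mathcal L-F\}$.
2. Choose $\hat\theta\in\mathcal C$ with $\rho(\hat\theta)\ge\sup_{\mathcal C}\rho-1/N$.
3. Take *steps* until the cycles of this batch total at least $H$ periods. A step from $x$ finds the decision of $\hat\theta$ at $x$, transfers to $\tilde x$ if $\tilde x\ne x$, and runs the plan for one cycle.

We number the steps by $j$. We write $\mu_j,\bar T_j,\Delta_j,w_j$ for the quantities of Section 4.2, and $\mathcal L_j$ for the log-likelihood of the first $j$ cycles.

**Proposition 8.** *W.h.p., for all $j\le N$ and $\theta'\in\Theta$,*
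$$\mathcal L_j(\theta')-\mathcal L_j(\theta)\le F-\sum_{i\le j}\Delta_i(\theta')^2.$$

**Theorem 2 (Uniform Square-Root Regret).** *There is an absolute constant $c$ such that the following holds. For all $N\ge2$, $M\ge4(\tau+1)\Lambda$, $\theta\in\Theta$ and initial states in $\mathcal X$, Algorithm 1 satisfies*
$$\mathsf{Rg}^M(N)\le r\,(M+h/r+\ln N)^c\sqrt N .$$

*Proof:* By Theorem 1 it suffices to show that
$$\mathbb E[\text{total deficit of periods }1,\dots,N]\lesssim\sqrt N. \tag{8}$$

*Reduction to shortfalls.* Let the step or warm start in progress in period $N$ run to completion. By Propositions 2 and 6 this adds at most $KH$ periods in expectation, and each has deficit at least $-K$. The warm start has expected deficit at most $KH$. It remains to treat the steps $j\le J$ that begin by period $N$. They form at most $H+1$ batches.

Let step $j$ start at $x_j$ and use $\hat\theta$, whose solution of (3) is $(\rho(\hat\theta),\hat v)$. By Proposition 2 and the definition of $X$, the conditional expected deficit of the step is at most
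$$\mu_j(\theta)+\big(\rho(\theta)-\rho(\hat\theta)\big)\bar T_j+\mathbb E\big[\hat v(x_{j+1})-\hat v(x_j)\mid\text{past}\big]. \tag{9}$$
In expectation the last terms telescope within each batch, so they contribute at most $(H+1)F$.

*The good event.* The cycle lengths $T_j$ are at most $3H$, and they total at most $4H$ in a batch. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_j(\bar T_j/2-T_j)/(3H)$ is a supermartingale within each batch. So w.h.p. $\sum\bar T_j\lesssim H$ in every batch, and hence $\sum_{j\le J}\bar T_j\lesssim N$.

We work on the intersection of this event with those of Propositions 6 and 8. Its complement contributes at most $K$, because the first two terms of (9) always sum to at most $KNH$.

By Proposition 8, $\theta\in\mathcal C$ in every batch. The second terms of (9) therefore sum to at most $K$. Also, the model $\hat\theta_b$ of batch $b$ satisfies $\sum_i\Delta_i(\hat\theta_b)^2\le2F$, where $i$ ranges over the steps of earlier batches.

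*Summing the shortfalls.* Put $z_j=w_j/\sqrt{\bar T_j}$ and $u_b=\hat\theta_b-\theta$. Let $\Gamma_b=\mathrm{Id}+\sum_iz_iz_i^\top$, again summed over the steps of earlier batches. By (7),
$$u_b^\top\Gamma_bu_b\lesssim1+\sum_i\big(\Delta_i(\hat\theta_b)^2+\bar T_i/H^2\big)\lesssim1 .$$
Let $\eta_b=\det\Gamma_{b+1}/\det\Gamma_b\ge1$. The dimension is $\Lambda+2$ and $\|z_j\|\lesssim H^2$, so $\sum_b\ln\eta_b\lesssim1$.

At most $K$ batches have $\eta_b>2$. By (4), each of them has $\sum|\mu_j(\theta)|\lesssim\sum\bar T_j\lesssim H$.

Now suppose $\eta_b\le2$. The eigenvalues of $\Gamma_b^{-1}\Gamma_{b+1}$ are at least 1 and have product $\eta_b$. Hence $\Gamma_{b+1}\preceq\eta_b\Gamma_b$, and
$$\sum_{j\in\text{batch }b}\langle u_b,z_j\rangle^2\le(\eta_b-1)\,u_b^\top\Gamma_bu_b\lesssim\ln\eta_b .$$
Summing (6) over the steps of these batches and using the Cauchy–Schwarz inequality,
$$\sum_j|\mu_j(\theta)|\le\Big(\sum_j\bar T_j\Big)^{1/2}\Big(\sum_b\sum_{j\in\text{batch }b}\langle u_b,z_j\rangle^2\Big)^{1/2}+\frac KH\sum_j\bar T_j\lesssim\sqrt N .$$
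This proves (8). $\square$

### 4.4. Removing the Stock Limit

**Theorem 3.** *In the setting of Theorem 2, the same bound holds for $\mathsf{Rg}^\infty(N)$, with a larger absolute constant $c$, in either of the following cases:*

*(a) $p\le\bar p<1$ and $M\ge4(\tau+1)\Lambda+\Lambda k$, where $k=\lceil\ln(\Lambda N^2)/(1-\bar p)\rceil$;*

*(b) $p\ge1-N^{-3/4}$.*

*Proof:* (a) With probability at least $1-\Lambda Np^k\ge1-1/N$, no customer has patience $k$ or more. On this event the backlog never exceeds $\Lambda k$.

Take any policy. Modify it by holding back the units that would raise its total stock above $M$, and ordering them as soon as there is room. On the event above, the two policies have the same sales. To see this, suppose their sales agree before period $t+\tau$. If nothing is held back after the order of period $t$, their cumulative deliveries through period $t+\tau$ agree. Otherwise the modified policy has total stock $M\ge B_{t-1}+D_{[t,t+\tau]}$ in period $t$, and both policies meet all demand in period $t+\tau$.

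On this event the modified policy also holds no more stock than the original. Off the event, we let it stop ordering once its sales are inconsistent with the original policy, and it loses at most $N(\Lambda+hM)$. Hence $V_N^\infty\le V_N^M+\Lambda+hM$.

(b) Here $\ell=H$. By Proposition 4, $V_N^\infty\le Nd=N\rho+Ng\le N\rho+K\sqrt N$. Now apply (8). $\square$

## 5. Lower Bound

**Theorem 4.** *Fix $p\in[0,1)$, $\tau\ge0$ and $r,h>0$, and start from $(1,0,\dots,0)$. There are $\Lambda$ and $c'>0$ such that the following holds for all large $N$ and all $M\ge4(\tau+1)\Lambda$. Every algorithm, even one that knows $p$, has $\mathsf{Rg}^M(N)\ge c'\sqrt N/\ln^2N$ for some $(f,p)\in\Theta$.*

*Proof:* Constants in this proof may depend on $p,\tau,h$. Let demand be Bernoulli with mean $\lambda$, and put
$$\pi(\lambda)=\prod_{i\ge0}(1-\lambda p^i),\qquad\beta(\lambda)=1-h\pi(\lambda)/\lambda .$$
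On $(0,1)$ the function $\beta$ rises from $-\infty$ to $1$ with positive derivative. Let $\lambda_0$ be its zero, and take $\Lambda>1/(\lambda_0(1-\lambda_0))$. Put $\lambda_\pm=\lambda_0\pm N^{-1/2}$, so that $\pm\beta(\lambda_\pm)$ is positive and of order $N^{-1/2}$. Let $k=\lceil C\ln N\rceil>\tau$ with $C$ large.

*Upper bound on any algorithm.* We claim that, given the sales before period $t$ and the algorithm's random choices, $Z_t=0$ has probability at least $\pi(\lambda)$. Let $E$ be such a history. With probability $a_s=\lambda p^{t-s}$, period $s<t$ brings a customer whose patience lasts until $t$.

Suppose that $E$ occurs and the backlog consists of the customers from a set $W$ of periods. None of them has been served. If each is removed or replaced by a customer who leaves before $t$, the sales are unchanged and the backlog becomes empty. So
$$\mathbb P(E,\text{ backlog}=W)\le\mathbb P(E,B_{t-1}=0)\prod_{s\in W}\frac{a_s}{1-a_s}.$$
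Summing over $W$ gives $\mathbb P(B_{t-1}=0\mid E)\ge\prod_s(1-a_s)$. The claim follows because $D_t$ is independent.

Sell units in order of delivery, so that only the first $N$ ordered units can ever be sold. Let $n$ be the number of these delivered by period $N-k$. By the claim, each has expected holding cost at least $h\pi\sum_{i\le k}(1-\lambda)^i\ge h\pi/\lambda-1/N$. All other units together have expected revenue at most $1+k+1/\varepsilon$. Hence
$$\mathbb E[\text{profit}]\le\beta(\lambda)\,\mathbb En+O(\ln N).$$

*Lower bounds on the benchmark.* Ordering nothing shows that $V_N^M\ge-O(1)$ under $\lambda_-$.

Under $\lambda_+$, have one unit delivered at each multiple of $2k$ up to $N-2k$, provided no stock is on hand when its order must be placed. With probability $1-(1-\lambda)^k$, a customer arrives in the first half of the preceding interval. In that case the order is placed and the customers of the second half have not been served. The new unit then meets no demand with probability at most $\prod_{i<k}(1-\lambda p^i)\le\pi+O(1/N)$. Each interval therefore earns at least $\beta(\lambda_+)-O(1/N)$, and
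$$V_N^M\ge\beta(\lambda_+)N/(2k)-O(1).$$

*Change of measure.* The likelihood ratio of the two demand sequences has second moment $(1+O(1/N))^N\le C_1$. Since $n\le N$, we get $\mathbb E_+n\le(C_1N\,\mathbb E_-n)^{1/2}$. If $\mathbb E_-n\ge N/(16C_1k^2)$, the regret under $\lambda_-$ is at least of order $\sqrt N/k^2$. Otherwise $\mathbb E_+n\le N/(4k)$, and the regret under $\lambda_+$ is at least of order $\sqrt N/k$. $\square$

**Remark 1.** Take $\tau=0$ and Bernoulli demand with $h(1-\lambda)>r\lambda>0$. An $(s,q)$-policy with $s+q\ge1$ has stock in every period, so it loses at least $h(1-\lambda)-r\lambda$ per period. The policy with $s=q=0$ has long-run profit zero. For $p<1$ close to one, however, $\beta(\lambda)>0$. The periodic policy above, with a large fixed $k$, then earns a profit linear in $N$. So the best $(s,q)$-policy can have linear regret against our benchmark.

## 6. Conclusions

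For bounded demand with variance bounded away from zero, sales alone suffice to learn the best bounded-stock policy of the POP-system at the rate $\tilde O(\sqrt N)$. The constants are polynomial, and the bound does not deteriorate as customers become more patient. Two questions remain open. Our bound against policies with unlimited stock is not uniform in $p$, and we do not know whether it can be made so. We also do not know whether the same regret can be attained in polynomial time.

## Appendix. Proofs

*Proof of **Proposition 1**:* (a) The case $\varepsilon=0$ is trivial. Otherwise let $k=\lceil C\ln(\Lambda N)/\varepsilon\rceil$ with $C$ a large absolute constant. W.h.p. none of the at most $3\Lambda N$ customers has patience $k$ or more, and then $Z_t\le\Lambda k$. The second claim holds because $\exp(L_{[1,t]}-(e-1)\varepsilon U_{[1,t]})$ is a supermartingale.

(b) For $|s|\le1$, Hoeffding's lemma and the binomial generating function give
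$$\mathbb E[e^{s\xi_t}\mid\text{past}]\le\exp\{s^2(\Lambda^2+\varepsilon U_{t-1})\}.$$
Stop the sum when $\varepsilon U_{t-1}$ exceeds the bound in (a), and apply Chernoff's bound with $s=\pm1/(1+\sqrt W)$. $\square$

*Proof of **Proposition 2**:* Let $\tilde x=(I,q_1,\dots,q_\tau)$ and $n=2M\Lambda^3$. Repeat the following attempt until the state is $\tilde x$.

1. Order up to $M$, and then order nothing for $\tau$ periods. This leaves an empty pipeline and at least $(\tau+1)\Lambda$ units on hand.
2. Draw $m$ uniformly from $\{M,\dots,n\Lambda\}$. In the first of the next $n$ periods, order up to $I+m$. In the last $\tau$ of them, order $q_1,\dots,q_\tau$. Order nothing in between.
3. If the state is not in $\mathcal X$, order up to $M$ in each period until it is.

If the total demand in stage 2 equals $m$, that stage has no stockout and ends in $\tilde x$. Since $n\alpha\ge2M$, this total is at least $M$ with probability at least $1/2$. So each attempt succeeds with probability at least $1/(2n\Lambda)$.

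Total stock and backlog stay below $K$. For the backlog, note that any $\tau+1$ consecutive periods of stage 3 without leftover sell at least $M$ units. While total stock exceeds $M$ in stage 3, nothing is ordered, and any $\tau+1$ periods contain a sale with probability at least $\alpha$. Once total stock is at most $M$, the stage ends within $K$ periods by (1).

The remaining duration of the transfer therefore always has an exponential tail on the scale $K$. Each period has $\Lambda-\text{profit}\le K$. None of these bounds involves $F$, so the last claim holds for large $c_0$. $\square$

*Proof of **Proposition 3**:* For $v\in[0,F]^{\mathcal X}$, let $\mathcal T_\rho v$ be the right side of (3). Its values at two states differ by at most $F$. Its maximum is continuous in $(v,\rho)$ and decreases in $\rho$ with slope at most $-1$. So there is a unique $\rho_v$, continuous in $v$, for which this maximum equals $F$. Brouwer's theorem gives a fixed point of $v\mapsto\mathcal T_{\rho_v}v$.

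At a state with $v(x)=F$, the maximizer has $\mathbb E[R-\rho T]\ge0$. Since $\mathbb ER\le d\,\mathbb ET$, we get $\rho\le d$. Equation (3) also gives
$$\mathbb E[R-\rho T]\le F\qquad\text{for every }y\in\mathcal P_H. \tag{A-1}$$
Since $R\ge-hM$, this gives $\rho\ge-F-hM$. $\square$

Propositions 4 and 5 rest on three lemmas. For a plan $y$, put
$$A(n)=y_{[1,n]}-\rho n,\qquad E_n=\mathbb E(T-n)^+,\qquad C_n=\varepsilon\,\mathbb EU_{[n+1,T]}.$$
Counting sales first by deliveries and then by customers gives
$$R-\rho T=A(T)-(1+h)(y_T-Z_T), \tag{A-2}$$
$$R-\rho T=(D_{[1,T]}-dT)+gT-L_{[1,T]}-h(y_T-Z_T). \tag{A-3}$$
The first term of (A-3) has mean zero, and $\mathbb EL_{[n+1,T]}=C_n$. The plans $y$ and $y^{(n)}$ have the same outcome on $\{T\le n\}$. Note also that $\varepsilon\ell^{3/2}\le3$.

**Lemma 1.** $g\lesssim1/\ell$.

*Proof:* Put $s=1+8\Lambda\sqrt\ell/\alpha$. Take the plan with $y_{[1,n]}=1+\lfloor(dn-s)^+\rfloor$, and flush it after $\ell$. If $T=n\in[2,\ell]$, then $y_n\ge1$ and $D_{[1,n]}-L_{[1,n-1]}<y_{[1,n]}\le1+dn-s$. Hence
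$$\max_{n\le\ell}|D_{[1,n]}-dn|+L_{[1,\ell\wedge T]}>s-1 .$$
By Doob's inequality the left side has mean at most $\Lambda\sqrt\ell+\varepsilon\Lambda\ell^2\le4\Lambda\sqrt\ell$. So this event has probability at most $\alpha/2$. Since $G(1)=\alpha$, we obtain $\mathbb ET\ge\alpha\ell/2$.

For $n\le\ell\wedge T$ we have $U_n\le|D_{[1,n]}-dn|+s$. With (1) this gives $C_0\lesssim\varepsilon\ell^{3/2}\lesssim1$. Now (A-1) and (A-3) give $g\,\mathbb ET\le F+hM+C_0\lesssim1$. $\square$

Call $n$ a *contact time* of a plan if $n=0$ or $\mathbb P(T=n)\ge N^{-5}$. Suppose $y\in\mathcal P_N$ and $G(t)\ge N^{-3}$. Then the last contact time $n\le t$ satisfies
$$G(n)\le G(t)+3N^{-4}\le2G(t). \tag{A-4}$$

**Lemma 2 (patient customers).** *There is $\varepsilon_0=1/K\le1/2$ such that the following holds when $\varepsilon\le\varepsilon_0$. For every $y\in\mathcal P_N$ and every contact time $n$ with $G(n)\ge N^{-3}$,*
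$$\Phi(y)-\Phi(y^{(n)})+\tfrac14(C_n+E_n/\ell)\lesssim G(n)+E_n/H .$$

*Proof:* By Lemma 1 we can fix $\gamma=K/\ell$ with $\gamma\ge\max\{g,1/\ell\}$. We first show that long stockouts are costly:
$$C_n\ge2\gamma E_n-K\big(G(n)+E_n/H\big). \tag{A-5}$$
This is trivial if $\ell=H$. Otherwise $\varepsilon\ge\ell^{-3/2}$, so there is an integer $m\lesssim\ell$ with $m\ge36\Lambda^3$ and $\varepsilon\sigma\sqrt m\ge320\gamma$. Since $\varepsilon m\lesssim\varepsilon^{1/3}$, we can choose $\varepsilon_0$ so that $\varepsilon m\le1$.

Cut the time after $n$ into windows of $2m$ periods. Condition on the complete history at the start of a window that the cycle reaches. Suppose the cycle ends in this window with conditional probability at most $1/2$. For $t$ in the second half of the window, on $\{T>t\}$,
$$\big|D_{[t-m+1,t]}-y_{[t-m+1,t]}\big|\le U_t+U_{t-m}+L_{[t-m,t-1]} .$$
By the Berry–Esseen theorem, the left side is at most $\sigma\sqrt m/10$ with probability at most $0.08+\Lambda/(\sigma\sqrt m)<1/4$. So the right side, restricted to $\{T>t\}$, has conditional mean at least $\sigma\sqrt m/40$.

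Sum over the $m$ values of $t$. Each $U_s$ occurs once, and each $L_s$ occurs at most $m$ times. Hence the conditional mean of $\varepsilon\sum U_s$ over the cycle's periods in the window is at least
$$\frac{\varepsilon}{1+\varepsilon m}\cdot\frac{\sigma m^{3/2}}{40}\ge4\gamma m .$$
In every window reached, therefore, $4\gamma m$ is at most this conditional mean plus $8\gamma m$ times the conditional probability of ending there. Summing over windows gives $2\gamma E_n\le C_n+8\gamma m\,G(n)$. Since $\gamma m\lesssim1$, this proves (A-5).

Next we show that flushing at a contact time is cheap:
$$\mathbb E[\varepsilon(1+U_n)^2;\,T>n]\lesssim G(n). \tag{A-6}$$
We may assume $n\ge1$ and $\varepsilon>0$. On $\{T\ge n\}$, iterating (2) gives
$$Z_n-y_n=b+\sum_{t\le n}p^{n-t}\xi_t,\qquad\text{where }\ b=\sum_{t\le n}p^{n-t}(d-y_t).$$
By Proposition 1(b), the random sum is w.h.p. at most $K\varepsilon^{-1/2}$ in absolute value. On $\{T=n\}$, which has probability at least $N^{-5}$, the left side is negative. So the constant $b$ is at most $K\varepsilon^{-1/2}$. Hence $U_n\lesssim\varepsilon^{-1/2}$ on $\{T>n\}$, outside an event of probability $N^{-20}$. Since always $U_n\le3\Lambda N$, (A-6) follows.

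By (A-3), (1) and (A-6),
$$\Phi(y)-\Phi(y^{(n)})\le gE_n-C_n+KG(n).$$
Applying (A-5) to three quarters of $C_n$ proves the lemma. $\square$

**Lemma 3 (impatient customers).** *Let $\varepsilon\ge\varepsilon_0/2$. For every $y\in\mathcal P_N$ and every $n$,*
$$\Phi(y)-\Phi(y^{(n)})\le\mathbb E[A(T)-A(n);\,T>n]+KG(n), \tag{A-7}$$
$$\mathbb E[(A(T)-A(n))^+;\,T>n]\lesssim G(n)+E_n/H+N^{-4}. \tag{A-8}$$

*Proof:* Since $\rho\le\Lambda$, the function $A$ falls by at most $M$ during a flush. With (A-2), this gives (A-7).

For (A-8), we first show that
$$A(n')-A(n)\lesssim1\quad\text{whenever }n\le n'\le n+H/2\ \text{ and }\ G(n')\ge\max\{G(n)/2,N^{-5}\}. \tag{A-9}$$
The idea is that a very profitable stretch of the plan could otherwise be reused as a cycle of its own.

Choose an integer $k$ with $\tau\le k\lesssim1$ such that w.h.p. no customer has patience $k$ or more. We may assume $n'>n+k$. Let $n_1$ minimize $A$ on $[n+k,n']$. Then $A(n_1)\le A(n)+K$, so it suffices to bound $A(n')-A(n_1)$.

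Let $\varphi(b)$ be the probability that the deliveries $y_{n_1+1},\dots,y_{n'}$ all sell out on arrival, starting from backlog $b$. By the monotone coupling, $\varphi$ is nondecreasing. Let $W$ count the customers of periods $n_1-k+1,\dots,n_1$ whose patience lasts into period $n_1+1$. This count is independent of $\{T>n\}$, and w.h.p. $B_{n_1}\le W$. Therefore
$$G(n')=\mathbb E[\varphi(B_{n_1});\,T>n_1]\le G(n)\,\mathbb E\varphi(W)+N^{-20},$$
and so $\mathbb E\varphi(W)\ge1/4$.

Now take the plan $(1,0,\dots,0,y_{n_1+1},y_{n_1+2},\dots)$ with $k$ zeros, and flush it after $n_2=1+k+n'-n_1\le H$. Write $\tilde A$ and $\tilde T$ for its quantities. If $D_1\ge1$, this cycle survives the zeros. Its backlog is then at least a copy of $W$ that is independent of $D_1$. Hence $\mathbb P(\tilde T>n_2)\ge\alpha/4$.

By the choice of $n_1$, we have $\tilde A\ge-K$ everywhere and $\tilde A\ge A(n')-A(n_1)-K$ after $n_2$. So (A-1) and (A-2) give
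$$\frac\alpha4\big(A(n')-A(n_1)\big)-K\le\mathbb E\tilde A(\tilde T)\lesssim1,$$
which proves (A-9).

If $t\ge n$ and $G(t)\ge N^{-5}$, cut $[n,t]$ into $O(\ln N+(t-n)/H)$ pieces to which (A-9) applies. Passing from one piece to the next changes $A$ by at most $K$. Thus $A(t)-A(n)\lesssim1+(t-n)/H$. Apply this with $t=T-1$. The event $\{G(T-1)<N^{-5}\}$ has probability below $N^{-5}$, and on it $|A(T)-A(n)|\lesssim N$. This proves (A-8). $\square$

*Proof of **Proposition 4**:* The first claim is Lemma 1. For $n\le H$ we have $\Phi(y^{(n)})\le v(x)$. So it suffices to find $n\le H$ with $\Phi(y)-\Phi(y^{(n)})\lesssim\mathbb ET/H$. Note that $G(H)\le\mathbb ET/H$.

If $G(H)<N^{-3}$, take $n=H$; the difference is then at most $KN^{-2}$. If $\varepsilon\ge\varepsilon_0/2$, take $n=H$ and use Lemma 3. In the remaining case, take the last contact time $n\le H$, and use Lemma 2 and (A-4). $\square$

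*Proof of **Proposition 5**:* The maximizing plan $y$ satisfies $\Phi(y)\ge\Phi(y^{(n)})$ and $E_n\le3HG(n)$ for all $n$. Cut $\{0,\dots,n^*-1\}$ into $O(\ln N)$ intervals on each of which $G$ varies by a factor of at most 2.

(a) For $n<n^*$, (A-8) bounds the positive part of $A(T)-A(n)$, and (A-7) with optimality then bounds the negative part. Thus
$$\mathbb E[|A(T)-A(n)|;\,T>n]\lesssim G(n).$$
If $n<n'$ lie in the same interval, then
$$|A(n')-A(n)|\,G(n')\le\mathbb E\big[|A(T)-A(n)|+|A(T)-A(n')|;\,T>n'\big]\lesssim G(n').$$
Chaining over the intervals gives $|A(n)|\lesssim1$ for all $n\le n^*$. This is a deterministic property of the plan. Under $\theta'$, Proposition 1(a) and (1) show that w.h.p. the flush after $n^*$ lasts at most $K$ periods. Now (A-2) gives $|X|\lesssim1$.

(b) For the plan $y$, put $\omega_t=\varepsilon\,\mathbb E[U_t\mid T>t]+1/\ell$. Lemma 2 and optimality give
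$$\sum_{t>n}G(t)\,\omega_t\le C_n+E_n/\ell\lesssim G(n)$$
at every contact time $n<n^*$. By (A-4), the first sum is $\lesssim G(n)$ for every $n<n^*$. Also $\omega_t\lesssim1$ for $t<n^*$, by Proposition 1(a). Using these bounds at the first point of each interval, we get
$$\sum_{t<n^*}\omega_t\lesssim1. \tag{A-10}$$
In particular $n^*\lesssim\ell$, and so $T\lesssim\ell$ under $y^{(n^*)}$.

We turn (A-10) into a deterministic property of the plan. Let $a_t=dt-y^{(n^*)}_{[1,t]}$. On $\{T>t\}$,
$$U_t=a_t+(D_{[1,t]}-dt)-L_{[1,t-1]}. \tag{A-11}$$
For $t<n^*$, w.h.p. $|D_{[1,t]}-dt|\lesssim\sqrt\ell$ and $L_{[1,t-1]}\lesssim1+\varepsilon\ell^2\lesssim\sqrt\ell$. Since $G(t)\ge N^{-3}$, it follows that $a_t^+\lesssim\mathbb E[U_t\mid T>t]+\sqrt\ell$. Hence $\varepsilon\sum_{t<n^*}a_t^+\lesssim1$.

The sequence $a_t$ starts at zero and rises by at most $\Lambda$ per period, so $(a_{n^*-1}^+)^2\le2\Lambda\sum_{t<n^*}a_t^+$. During the flush, $a_t\le a_{n^*}+M-\Lambda(t-n^*)$. Together these give
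$$\varepsilon\sum_{t\ge1}a_t^+\lesssim1 .$$

Now run the plan under $\theta'$. For $t\lesssim\ell$ we have $t|d'-d|\lesssim\sqrt\ell$. So (A-11) and Hoeffding's inequality give, w.h.p., $U_t\le a_t^++K\sqrt\ell$ throughout the cycle. Then $\varepsilon U_{[1,T]}\lesssim1$. Also $U_{[1,T]}\le\Lambda T^2\lesssim H^2$. Therefore $\varepsilon'U_{[1,T]}\lesssim1$, and w.h.p. $L_{[1,T]}\lesssim1$ by Proposition 1(a). Since $gT\lesssim1$, the claim follows from (A-3). $\square$

*Proof of **Proposition 6**:* There are at most $KH$ transfers, and the experiments of stage $m$ take at most $3(H+m)$ periods. This gives the duration. By Bernstein's inequality, $\theta$ passes (W1) w.h.p.

(a) The first plan reveals $D_1$, so $\operatorname{hel}(f,f')\lesssim H^{-1/2}$. The second reveals whether $D_1\ge1$ and, if so, the value of $Z_3$. Let $\psi_p(z)=\mathbb P(D_1\ge1,Z_3=z)$ under $(f,p)$. Replacing $f'$ by $f$ moves the law of this record by at most $\sqrt3\operatorname{hel}(f,f')$. Hence $\operatorname{hel}(\psi_p,\psi_{p'})\lesssim H^{-1/2}$. The sum
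$$\sum_zz\,\psi_p(z)=\alpha d(1+p)+p^2\,\mathbb E(D_1-1)^+$$
has slope at least $\alpha d$ in $p$. So $|p-p'|\lesssim H^{-1/2}$.

(b) By symmetry let $p<p'\le1/2$. Put $\delta=p'-p$ and $b_p(z)=(1-p)f(z)+pf(z-1)$. At most $3\Lambda$ patience decisions enter $Z_3$, so $|\partial_p^2\psi_p(z)|\lesssim1$. At $p=0$ we have $\psi_0(z)=\alpha f(z)$ and $\partial_p\psi_0(z)=\alpha d\,(f(z-1)-f(z))$. Taylor's formula gives, at every $z$,
$$\big|\psi_{p'}-\psi_p-\alpha d\,(b_{p'}-b_p)\big|\lesssim\delta p',\qquad\psi_p+\psi_{p'}\lesssim b_{p'}+(p')^2 .$$
With the two bounds from (a), this yields
$$|b_{p'}-b_p|\lesssim H^{-1/2}\big(\sqrt{b_{p'}}+p'\big).$$
We also have $|b_{p'}-b_p|\le\delta\,b_{p'}/p'$ directly. Use the first estimate where $\sqrt{b_{p'}}\ge p'$ and the second elsewhere. In both cases $|b_{p'}-b_p|\lesssim H^{-1/2}\sqrt{b_{p'}}$, which proves (b).

(c) Consider a stage $m$ that is run. By (2), $S_t=pU_{t-1}+d+\xi_t-U_t$. Since $U_0=U_T=0$, each experiment satisfies
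$$\sum_{t\le T}(p')^{-t}(d'-S_t)=(p'-p)\sum_{t\le T}(p')^{-t-1}U_t+\sum_{t\le T}(p')^{-t}(d'-d-\xi_t).$$
By (5) and $T\le3m$, the weights $(p')^{-t}$ are nondecreasing and lie in $[1,64]$. Proposition 1(b) gives, w.h.p., $|\sum_{\text{repetitions}}\sum_{s\le t\le T}\xi_t|\lesssim\sqrt{H+m}$ for every $s$. By summation by parts, the weighted sum of the $\xi_t$ is then $\lesssim\sqrt{H+m}$ for all candidates at once. This bound does not involve $F$, so $\theta$ passes the test.

Each period $t\le m/2$ brings a customer who is patient through period $m$ with probability at least $\alpha/4$. At most one customer is served by period $m$. So w.h.p. $U_{[1,m]}\ge m^2/K$ in every experiment. For a candidate that passes, the identity and (a) now give
$$|p'-p|\,m^2\lceil H/m\rceil\lesssim(H+m)/\sqrt H,$$
and hence $|\varepsilon'-\varepsilon|\lesssim1/(m\sqrt H)$.

Let $m$ be the first value at which (5) fails, and let $\delta=\sup_{\Theta_0}|\varepsilon'-\varepsilon|$. Then $\delta\lesssim1/(m\sqrt H)$, by stage $m/2$, or by (a) if $m=F$. Failure of (5) gives $1/m\le\bar\varepsilon+\sqrt{\bar\varepsilon/H}+H^{-3/2}$, where $\bar\varepsilon\le\varepsilon+\delta$. Absorbing the terms in $\delta$ into the left side, we obtain
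$$\delta\lesssim\varepsilon/\sqrt H+\sqrt\varepsilon/H+H^{-2}.$$
Part (c) follows from $(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\le\delta$ when $\varepsilon\le H^{-2}$, and from $(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\le\delta^2/\varepsilon$ otherwise.

It remains to bound the deficit. The transfers, (W1), and the stages with $m\le H$ contribute at most $KH$. A stage with $m>H$ has one experiment. Since $\rho\le d$, its expected deficit is at most its expected lost sales plus its expected holding cost. This is $\lesssim\varepsilon m^2+1$, because the initial unit is held for at most $1/\alpha$ periods on average. W.h.p. $\theta$ is a candidate when the stage begins, and then $\varepsilon m^2\le H$ by (5). There are $O(\ln N)$ stages. $\square$

For Proposition 7 we use the following form of Le Cam's expansion.

**Lemma 4.** *Let $P$ and $P'$ be the laws of a finite-valued sequence $\zeta_1,\dots,\zeta_T$, where $T$ is a bounded stopping time. Let $\nu_t$ and $\nu_t'$ be the conditional laws of $\zeta_t$ given the past. Put $\chi_t=\operatorname{hel}(\nu_t,\nu'_t)$ and $\mathcal E=\mathbb E\sum_{t\le T}\chi_t^2$, where $\mathbb E$ refers to $P$. For a function $Y$ of the sequence with $|Y|\le1$, let $Y_t(z)=\mathbb E[Y\mid\text{past},\zeta_t=z]$, with $Y_t(z)=0$ if $\nu_t(z)=0$. Then $\operatorname{hel}^2(P,P')=O(\mathcal E)$ and*
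$$\mathbb E'Y-\mathbb EY=\mathbb E\sum_{t\le T}\sum_z\big(\nu_t'(z)-\nu_t(z)\big)Y_t(z)+O(\mathcal E),$$
*with absolute constants.*

*Proof:* Work on the support of $P$, and let $s_t=\sqrt{\nu'_t(\zeta_t)/\nu_t(\zeta_t)}-1$. Given the past, $s_t$ has mean $-\chi_t^2/2$ and second moment at most $\chi_t^2$. So the martingale sum $\Xi=\sum_{t\le T}(s_t+\chi_t^2/2)$ has $\mathbb E\Xi^2\le\mathcal E$.

Put $\Upsilon=\Xi^2+\sum_{t\le T}(s_t^2+\chi_t^2)$ and $\Omega=\{\Upsilon\le1/4\}$. Then $\mathbb E\Upsilon\le3\mathcal E$ and $P(\Omega^c)\le12\mathcal E$. By the Cauchy–Schwarz inequality, $\mathbb E[|\Xi|;\Omega^c]=O(\mathcal E)$. On $\Omega$, expanding the logarithm gives
$$\sqrt{P'/P}=1+\Xi+O(\Upsilon),\qquad P'/P=1+2\Xi+O(\Upsilon).$$
The first expansion gives $\operatorname{hel}^2(P,P')=2-2\mathbb E\sqrt{P'/P}=O(\mathcal E)$. The second gives $\mathbb E'[Y;\Omega]=\mathbb EY+2\mathbb E[Y\Xi]+O(\mathcal E)$. Taking $Y=1$ shows that $P'(\Omega)=1-O(\mathcal E)$. Hence
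$$\mathbb E'Y-\mathbb EY=2\mathbb E[Y\Xi]+O(\mathcal E)=\mathbb E\sum_{t\le T}\sum_z2\big(\sqrt{\nu_t\nu_t'}-\nu_t\big)Y_t+O(\mathcal E).$$
Finally, $2(\sqrt{\nu\nu'}-\nu)=\nu'-\nu-(\sqrt{\nu'}-\sqrt\nu)^2$. $\square$

*Proof of **Proposition 7**:* Put $\iota=0$ if $\varepsilon\ge3\varepsilon_0/4$, and $\iota=1$ otherwise. By Proposition 6(a), all candidates have $\varepsilon'\ge\varepsilon_0/2$ in the first case and $\varepsilon'\le\varepsilon_0$ in the second. By Proposition 6(a) and (c), all candidates satisfy $|d'-\hat d|\lesssim H^{-1/2}$ and $\varepsilon'\lesssim\hat\varepsilon+H^{-2}$. So Proposition 5, applied to $\hat\theta$, shows that
$$X^\circ=X+\iota\,(D_{[1,T]}-\hat dT)$$
satisfies $|X^\circ|\lesssim1$ w.h.p. under each candidate. Always $|X^\circ|\lesssim H$, so truncating $X^\circ$ at $\pm K$ changes its means by less than $1/N$.

We apply Lemma 4 to the hidden path of the cycle. Let $\nu_\theta(u)$ be the law of $\zeta_t$ given $U_{t-1}=u$, where $\zeta_t$ is chosen as follows.

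- If $\iota=0$, take $\zeta_t=Z_t$, so that $\nu_\theta(u)=\mathrm{Bin}(u,p)*f$.
- If $\iota=1$, take $\zeta_t=(B_{t-1},D_t)$, so that $\nu_\theta(u)=\mathrm{Bin}(u,p)\otimes f$.

In both cases $X^\circ$ is a function of the path. Fix $\theta'\in\Theta_0$, and put $e_t=\chi_t+U_{t-1}|p'-p|+\|f'-f\|_1$. We claim that
$$\mathbb E_\theta\sum_{t\le T}e_t^2\lesssim\bar T/H. \tag{A-12}$$

If $\iota=0$, change $p$ to $p'$ for one customer at a time, and then change $f$ to $f'$. Each change costs $\lesssim H^{-1/2}$ in Hellinger distance. For $p,p'\le1/2$ this is Proposition 6(b). Otherwise it follows from $\operatorname{hel}^2(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le(2+1/\varepsilon)(p-p')^2$. So $e_t\lesssim(1+U_{t-1})H^{-1/2}$, and (A-12) follows from Proposition 1(a).

If $\iota=1$, then $U_{t-1}\le\Lambda T\lesssim\hat\ell$. We have $\hat\ell(\varepsilon+\varepsilon')\lesssim1$, and so $\hat\ell(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\lesssim1/H$ by Proposition 6(c). Multiplying these bounds gives $\hat\ell^{\,2}(p-p')^2\lesssim1/H$. Since $\varepsilon,\varepsilon'\le1/2$, we also have $\chi_t^2\le\operatorname{hel}^2(f,f')+2U_{t-1}(\sqrt\varepsilon-\sqrt{\varepsilon'})^2$. Hence $e_t^2\lesssim1/H$, which gives (A-12).

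The law $\nu_\theta(u)$ is linear in $f$. The first two derivatives of $\mathrm{Bin}(u,p)$ in $p$ have $1$-norms at most $2u$ and $4u^2$. Therefore, at $u=U_{t-1}$,
$$\big\|\nu_{\theta'}(u)-\nu_\theta(u)-\langle\theta'-\theta,\nabla\nu_\theta(u)\rangle\big\|_1=O(e_t^2).$$
Let $Y$ be the truncation of $X^\circ$, and put $w^\circ=\mathbb E_\theta\sum_{t\le T}\sum_z\nabla\nu_\theta(U_{t-1})(z)\,Y_t(z)$. This vector does not depend on $\theta'$, and $\|w^\circ\|\lesssim H^2$. Lemma 4 and (A-12) give
$$\big|\mathbb E_{\theta'}X^\circ-\mathbb E_\theta X^\circ-\langle\theta'-\theta,w^\circ\rangle\big|\lesssim\bar T/H .$$

By Wald's identity, $\mu(\theta')=\mathbb E_{\theta'}X^\circ-\iota(d'-\hat d)\mathbb E_{\theta'}T$. The mean $d$ is linear in $\theta$, so we may define $w=w^\circ-\iota\bar T\,\nabla d$. Then
$$\big|\mu(\theta')-\mu(\theta)-\langle\theta'-\theta,w\rangle+\iota(d'-\hat d)(\mathbb E_{\theta'}T-\bar T)\big|\lesssim\bar T/H. \tag{A-13}$$
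Taking $\theta'=\hat\theta$ and using (4) proves (6).

For (7), use the pointwise bound $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$. With $T\le3H$, Lemma 4 and (A-12), it gives $\mathbb E_{\theta'}T\lesssim\bar T$, and hence $\mathbb E_{\theta'}T^2\lesssim H\bar T$. Write
$$X=X^\circ-\iota(D_{[1,T]}-d'T)-\iota(d'-\hat d)T .$$
Wald's second identity then gives $\mathbb E_{\theta'}X^2\lesssim\bar T$. These bounds also hold for $\theta'=\theta$.

By the Cauchy–Schwarz inequality, any function $O$ of the sales record satisfies
$$|\mathbb E_{\theta'}O-\mathbb E_\theta O|\le\Delta(\theta')\big(2\mathbb E_\theta O^2+2\mathbb E_{\theta'}O^2\big)^{1/2}.$$
Take $O=X$ and $O=T$. This shows that both $|\mu(\theta')-\mu(\theta)|$ and $|d'-\hat d|\,|\mathbb E_{\theta'}T-\bar T|$ are $\lesssim\sqrt{\bar T}\,\Delta(\theta')$. Now (A-13) gives (7). $\square$

*Proof of **Proposition 8**:* Let $P_i^{\theta'}$ be the law of the $i$th sales record given its plan. It is a sum, over hidden paths, of products with at most $3H$ factors $f'(\cdot)$ and at most $9\Lambda H^2$ factors $p'$ or $1-p'$. Round these $\Lambda+3$ numbers up to multiples of $N^{-5}$. This gives a measure $\bar P_i\ge P_i^{\theta'}$ of mass at most $1+N^{-2}$. By the Cauchy–Schwarz inequality,
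$$\sum\sqrt{\bar P_iP_i^\theta}\le1-\Delta_i(\theta')^2/2+1/N .$$

For a fixed rounding, evaluate $\sqrt{\bar P_i/P_i^\theta}$ at the observed record and divide by the left side above, with $0/0=0$. The running product of these ratios is a nonnegative supermartingale. There are at most $(N^5+1)^{\Lambda+3}$ roundings. By Ville's inequality and a union bound, w.h.p., for all $j\le N$ and all $\theta'$,
$$\tfrac12\big(\mathcal L_j(\theta')-\mathcal L_j(\theta)\big)\le-\tfrac12\sum_{i\le j}\Delta_i(\theta')^2+1+O(\Lambda\ln N).$$
This proves the claim for large $c_0$. $\square$
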